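# An Unknown Budget Is Free to First Order in Instance-Optimal Good Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Good arm identification (GAI) asks for one of $K$ arms whose mean lies above a threshold. A fixed-budget algorithm is usually made anytime by restarting it, which costs a factor of 4, and it has been conjectured that knowing the budget is irrelevant. We study this question against an oracle that knows both the budget and the means up to relabeling. We give an anytime algorithm, Promote, that never restarts. For every $T$, after $(\log K+O(\sqrt{\log K}))\,T$ pulls, the mean of its candidate arm stochastically dominates the mean of the arm returned by any oracle with $T$ pulls. The comparison is exact and holds on every instance of a log-concave exponential family, such as Gaussian or Bernoulli rewards. Even with a known budget, no factor below $\log K-4$ is possible. Over a larger class of models, on which our guarantee also holds, the optimal anytime factor is $\log K+\Theta(\sqrt{\log K})$. The same sampling rule satisfies an analogous comparison for fixed-confidence stopping times.

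## 1 Introduction

In a stochastic bandit, a learner pulls one of $K$ arms in each round and observes a noisy reward. Pure exploration judges the learner only by its final answer. In the *fixed-budget* setting, the number of pulls is announced in advance. In the *fixed-confidence* setting, the learner decides when to stop and must respect a prescribed risk. In the *anytime* setting, it is interrupted at a time that it does not know.

Jourdan, Delahaye-Duriez and Réda (2026), henceforth JDR, studied these settings for good arm identification, where any arm above a threshold is an acceptable answer. Their study leaves two questions open.

The first is which anytime algorithm to use. Their bounds for the APGAI algorithm, for uniform sampling and for restarted elimination are incomparable.

The second is what knowledge of the budget is worth. The doubling trick loses a factor of 4. JDR conjecture that this knowledge is irrelevant for asymptotic rates, and they regard a finite-time comparison as out of reach of existing techniques (their Section 3.1).

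We address both questions by comparing one anytime algorithm, at every time and on every instance, with the best algorithm designed for that time and that instance.

### 1.1 Problem Statement

Rewards come from a one-parameter exponential family with densities $h(y)e^{\eta y-\psi(\eta)}$, with respect to Lebesgue measure on $\mathbb R$ or counting measure on $\mathbb Z$. We assume that $h$ is log-concave. This covers Gaussian rewards with a common variance, as well as Bernoulli, Poisson and exponential rewards. The mean increases with $\eta$. We write $d(x,y)$ for the Kullback–Leibler divergence between the members with means $x$ and $y$. All thresholds lie in the open interval of possible means.

An instance is a vector $\mu_1\ge\dots\ge\mu_K$ with $K\ge2$. Arm $a$ has mean $\mu(a):=\mu_{\pi(a)}$, where $\pi$ is a uniformly random permutation. All probabilities include the draw of $\pi$. For an algorithm that first shuffles the arms, they equal the probabilities under each fixed labeling.

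Given a threshold $\theta$, different from every mean, arm $a$ is *good* if $\mu(a)>\theta$. The recommendation $\hat a_t$ is correct if it is a good arm, or if it is $\emptyset$ and no arm is good. We write $P^{\rm err}(t)$ for the probability that it is incorrect.

*Oracle benchmark.* Define
$$e^\star_T(\mu,x):=\inf_{\mathfrak A}\ \mathbb P\big(\text{the arm returned by }\math A\text{ has mean below }x\big).$$
The infimum is over all adaptive, randomized algorithms that make at most $T$ pulls. They may depend on $\mu$, $x$ and $T$, but not on $\pi$.

Consider an anytime algorithm that holds a candidate arm $\tilde a_t$ at time $t$. We say that it has *factor* $c$ if, for all $\mu$, all $x$, all integers $T\ge1$ and all $t\ge cT$,
$$\mathbb P\big(\mu(\tilde a_t)<x\big)\le e^\star_T(\mu,x).$$

*Notation.* Logarithms are natural, $[j]:=\{1,\dots,j\}$, and
$$C_K:=\big(\sqrt{3+\log K}+\sqrt2\big)^2=\log K+O(\sqrt{\log K}).$$

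### 1.2 Contributions

Our main result is that the anytime algorithm Promote has factor $C_K$ (Theorem 1). No fixed-budget algorithm achieves less than $\log K-4$ (Theorem 3). For the worst-case ratio to the oracle, this confirms the conjecture of JDR to first order in $K$, with a guarantee that holds at every finite time. The answer $\emptyset$ adds only the error of a test on one arm (Corollary 2).

Second, we determine the next order in a larger class, which we call ordered models. Promote has factor $C_K$ on this class, while every anytime algorithm needs more than $\log K+\frac14\sqrt{\log K}$ for large $K$ (Theorem 7).

Third, we prove an optimality property that involves no extra budget. Fix any sequence prescribing, at each round, how many previous pulls the next arm must have. Then it is optimal to pull the empirically best such arm, on every instance and for every horizon at once (Theorem 5).

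Finally, Promote certifies a good arm within $C_K$ times the stopping time of any other sampling rule, in the stochastic order (Theorem 8).

### 1.3 Related Works

Successive Rejects (Audibert et al., 2010) gives its $j$-th most pulled arm a share of the budget proportional to $1/j$. A logarithmic loss relative to an informed algorithm is unavoidable in best arm identification (Carpentier and Locatelli, 2016). Khair and Komiyama (2026) found the leading constant of the minimax error exponent normalized by the sum of inverse squared gaps, and attained it with a known budget.

Among anytime algorithms, Almost Tracking (Komiyama et al., 2025) attains that minimax exponent up to a universal constant. Aziz et al. (2018), Katz-Samuels and Jamieson (2020), Zhao et al. (2023) and Hwang and Park (2026) study the search for a nearly optimal arm among many. For fixed-confidence GAI, Z. Li and Cheung (2026) match an instance-wise lower bound up to several logarithmic factors. To our knowledge, no anytime algorithm was known to match the oracle's error probability on every instance with the optimal leading constant.

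The closest ancestors of Theorem 5 are in ranking and selection. Choosing the largest sum is optimal among invariant rules after one stage (Bahadur and Goodman, 1952). Gupta and Miescke (1984) extended this to synchronous multistage elimination in log-concave families, using the transposition inequalities of Hollander et al. (1977). We use the same two-point exchange. In our setting, stages are interleaved, and the competitor is fully adaptive.

Several other ideas are borrowed. Asynchronous promotion comes from ASHA (L. Li et al., 2020), and equal effort at all scales from Luby et al. (1993). Averaging over labelings follows Simchowitz et al. (2017). The booking rule in Section 4 is the parking procedure of Konheim and Weiss (1966).

## 2 Anytime Sampling by Promotion

*Notation.* Let $\varepsilon:=\sqrt{2/(3+\log K)}$, $T_0:=0$ and $T_r:=(1+\varepsilon)^{r-1}$ for $r\ge1$. For integers $1\le n\le T_r$, set
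$$w_{r,n}:=\begin{cases}\lceil (T_r-T_{r-1})/n\rceil&\text{if }n\le T_{r-1},\\[2pt] \lceil T_r/n\rceil&\text{if }n>T_{r-1},\end{cases}\tag{1}$$
and set $w_{r,n}:=0$ for $n>T_r$.

*Sampling rule.* The *level* of an arm is its number of pulls. A *slot of level $n$* pulls the arm with the largest reward sum among those at level $n-1$. If there is no such arm, the slot is skipped at no cost. Ties at level 0 are broken by label. At other levels they are broken by an independent uniform mark drawn at each pull. Slots are grouped into sweeps.

> **Algorithm 1: Promote.** For each sweep $r=1,2,\dots$:
>
> 1. For $n=1,\dots,\lfloor T_r\rfloor$, in this order, execute $w_{r,n}$ slots of level $n$.
> 2. Take as candidate the arm with the largest sum at level $\lfloor T_r\rfloor$.
> 3. Make $\lfloor T_r\rfloor$ test pulls of the candidate. They change neither its level nor its sum.
> 4. Recommend the candidate if the test average is at least $\theta$, and $\emptyset$ otherwise.

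*Recommendation rule.* At time $t$, both $\tilde a_t$ and $\hat a_t$ come from the last completed sweep. The candidate exists because $w_{r,n}\ge1$ for $n\le T_r$. The number of arms at each level evolves deterministically, so sweeps end at deterministic times.

*Memory and computational cost.* With one priority queue per occupied level, Promote uses $O(K)$ memory and $O(\log K)$ amortized operations per pull.

*Differences to elimination.* No arm is rejected and no sum is reset. An arm may be promoted long before its competitors reach its level, and that choice may look poor in hindsight. The analysis shows that these early choices cost nothing to first order.

## 3 Anytime Guarantees on the Probability of Error

**Theorem 1.** *For every instance $\mu$, every $x$, every integer $T\ge1$ and every $t\ge C_KT$, the candidate of Promote satisfies*
$$\mathbb P\big(\mu(\tilde a_t)<x\big)\le e^\star_T(\mu,x).$$

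Since $x$ is arbitrary, the comparison extends to every loss that decreases with the selected mean, including simple regret. By averaging, it also holds against the Bayes-optimal policy for any exchangeable prior. For infinitely many arms drawn independently from a reservoir, the grid $T_r=\exp((r-1)^{2/3})$ gives the same conclusion with $\log T+O(\sqrt{\log T})$ in place of $C_K$ (Appendix C.3).

**Corollary 2.** *Let $t\ge C_KT$. If no arm is good, then $P^{\rm err}(t)\le e^{-T d(\theta,\mu_1)}$. Otherwise, for every $x\ge\theta$,*
$$P^{\rm err}(t)\le e^\star_T(\mu,x)+e^{-T d(\theta,x)}.$$

When $x$ is the smallest good mean, the first term equals $e^\star_T(\mu,\theta)$. Some second term is needed because the oracle already knows whether a good arm exists. On instances with at most one good arm, no consistent algorithm with budget $T$ has an error exponent above $d(\theta,\mu_1)$ (Appendix D.1).

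### 3.1 Lower Bound for a Known Budget

**Theorem 3.** *Consider unit-variance Gaussian rewards and a known threshold $\theta$. For each $T$, let $\mathfrak B_T$ make at most $cT$ pulls. Suppose that on every instance with exactly one good arm, its error probability is at most $e^{o(T)}e^\star_T(\mu,\theta)$. Then $c\ge\log K-4$.*

The proof adapts the constructions of Carpentier and Locatelli (2016) and Khair and Komiyama (2026). Together with Theorem 1, it shows that revealing the budget can improve the optimal factor by a ratio of at most $1+O(1/\sqrt{\log K})$.

### 3.2 Benchmark: Other Anytime GAI Algorithms

Table 1 compares bounds on the rate $\limsup_t t/\log(1/P^{\rm err}(t))$ for unit-variance Gaussian rewards. Let $\Delta_i:=|\mu_i-\theta|$, $\Delta_{\min}:=\min_i\Delta_i$ and $H_1:=\sum_i\Delta_i^{-2}$. Let $m$ be the number of good arms. The oracle's rate $\rho^\star:=\limsup_T T/\log(1/e_T^\star(\mu,\theta))$ is at most the rate of every algorithm.

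| Algorithm | No good arm | Some good arm |
|---|---|---|
| APGAI | $18H_1$ | $4H_1$ |
| Uniform sampling | $2K\Delta_{\min}^{-2}$ | $4K\Delta_1^{-2}$ |
| Successive Rejects with doubling | $16\,\overline{\log}(K)\,\Delta_{\min}^{-2}$ | $16\,\overline{\log}(K)\max\{H_2,\Delta_m^{-2}\}$ |
| Promote | $2C_K\Delta_{\min}^{-2}$ | $C_K\max\{\rho^\star,2\Delta_m^{-2}\}$ |

*Table 1: Upper bounds on the rate; smaller is better. The first three rows are as reported by JDR. Here $\overline{\log}(K):=\frac12+\sum_{i=2}^K\frac1i$ and $H_2:=\max_{i:\mu_i<\mu_1}i(\mu_1-\mu_i)^{-2}$.*

## 4 Guarantees in Ordered Models

Our analysis uses only the way ranks evolve from one level to the next. Rank 1 is the best.

An *ordered model* of depth $D$ has, for each $n\le D$, a list of scores $z_{n,1}>\dots>z_{n,K}$ in a totally ordered set and a random permutation $\sigma_n$ of $[K]$. The permutations are independent, $\sigma_1$ is uniform, and
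$$\mathbb P(\sigma_n=\sigma)\ \propto\ \prod_i f_n(i,\sigma(i)),\tag{2}$$
where each $f_n\ge0$ is totally positive of order two:
$$f_n(i,i')f_n(j,j')\ge f_n(i,j')f_n(j,i')\qquad\text{for } i<j,\ i'<j'.\tag{3}$$
For $n>D$, $\sigma_n$ is the identity and the scores stay constant.

Set $R_0(a):=a$ and $R_n:=\sigma_n\circ R_{n-1}$. The $n$-th pull of arm $a$ displays the score $z_{n,R_n(a)}$, and $R_D(a)$ is the *final rank* of $a$. The definition of factor carries over, with "final rank above $m$" in place of "mean below $x$" and with an oracle that knows the model. In these models, Promote compares scores and omits its tests.

**Lemma 4.** *A bandit instance, observed for at most $L$ pulls per arm, is a mixture of ordered models of depth $L+1$. The scores up to level $L$ are the pairs (sum, mark), ordered lexicographically, and the final rank of arm $a$ is $\pi(a)$.*

*Schedules and bookings.* A *schedule* is any finite sequence of slots. Its *greedy run* executes them as in Section 2.

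To compare another algorithm with the greedy run, we *book* its pulls in the order in which it makes them. The $n$-th pull of an arm takes the earliest unbooked slot of level $n$ that comes after the slot of that arm's previous pull, if any. The algorithm *fits* the schedule if such a slot always exists.

Given integers $(m_n)$, a run *hits* if, for some $n$, it makes the $n$-th pull of an arm $a$ with $R_n(a)\le m_n$.

**Theorem 5.** *For every ordered model, every schedule and every $(m_n)$, the greedy run hits with at least the probability of any algorithm that fits the schedule.*

An algorithm that follows the schedule in order fits it, since each pull is booked no later than its actual slot. Fitting is a much weaker requirement. It allows a result booked in a late slot to determine a pull booked in an early slot. This freedom gives the following lemma.

**Lemma 6.** *Suppose that an algorithm makes at most $T<T_r$ pulls and then pulls one arm of its choice up to level $\lfloor T_r\rfloor$. Then it fits the first $r$ sweeps of Promote.*

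For intuition, read $T_r$ as a clock. Level $n$ is then a queue that serves one arm every $n$ time units. A group of $y$ arms moving from a server of period $n-1$ to one of period $n$ falls behind by only about $y$ units. This is what the competitor pays to pull these arms once more. The total delay is therefore the competitor's budget.

### 4.1 Lower Bound for an Unknown Budget

**Theorem 7.** *Promote has factor $C_K$ on the class of ordered models. For all sufficiently large $K$, every anytime algorithm with factor $c$ on this class satisfies*
$$c>\log K+\tfrac14\sqrt{\log K}.$$

When $T$ is known, a single sweep with $T_1$ just above $T$ suffices, and the square-root term disappears from the pull count (7) below. That term is therefore the price of an unknown budget in this class. It balances the cost of exploring ahead of time against the cost of checking each new candidate.

## 5 Non-asymptotic Fixed Confidence Guarantees

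*Stopping rule.* For a boundary $b=(b_n)_{n\ge1}$, let $\tau_b$ be the first round at which some arm has level $n$ and sum at least $b_n$, for some $n$. That arm is returned. Test pulls count toward $\tau_b$ but do not enter the sums.

This form includes confidence-bound rules such as those of Kano et al. (2019), and posterior-probability rules for i.i.d. priors. For unit-variance Gaussian rewards, a union bound shows that $b_n=n\theta+\sqrt{2n\log(2Kn^2/\delta)}$ returns a bad arm with probability at most $\delta$.

**Theorem 8.** *For every instance, every boundary $b$, every sampling rule $\mathfrak A$ and every integer $T\ge1$,*
$$\mathbb P\big(\tau_b^{\rm Promote}\le C_KT\big)\ge\mathbb P\big(\tau_b^{\mathfrak A}\le T\big).$$
*In particular, $\mathbb E[\tau_b^{\rm Promote}]\le C_K\,\mathbb E[\tau_b^{\mathfrak A}]$.*

The rule $\mathfrak A$ may be tuned to $\mu$, $\theta$ and $\delta$. The sampling rule of Promote uses none of them.

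## 6 Perspectives

One anytime rule matches every fixed-budget oracle with the same leading factor that a known budget would allow. This does not assert that each individual fixed-budget algorithm can be made anytime at no cost.

Several questions remain open. The square-root lower bound uses non-stationary ordered models, so the second-order term for Gaussian rewards is undetermined. We have not shown that the test for $\emptyset$ is instance-optimal when good arms have different means. Theorem 8 does not cover certifying that no arm is good. Finally, our proof needs total positivity and does not apply to arbitrary sub-Gaussian rewards.

## Appendix A. Outline

- Appendix B proves Theorem 5.
- Appendix C proves Lemmas 4 and 6 and the guarantees for Promote.
- Appendix D proves the lower bounds.

## Appendix B. Optimality of the Greedy Run: Proof of Theorem 5

*Proof strategy.* We compare sequences of ranks in a partial order that is preserved both by priority queues and by the permutations $\sigma_n$. It follows that booking one more pull cannot increase the value of completing the schedule greedily.

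### B.1 Two Monotonicity Lemmas

A *word* is a finite sequence of distinct ranks. For words of equal length, write $u\succeq v$ if
$$\#\{k\le p:u_k\le i\}\ge\#\{k\le p:v_k\le i\}\qquad\text{for all }p,i.$$
Maps act on words letter by letter.

**Lemma 9.** *Let $\sigma$ be a random bijection between two sets of ranks $I$ and $I'$, with law proportional to $\prod_{i\in I}f(i,\sigma(i))$, where $f$ satisfies (3). If $u\succeq v$ are words over $I$, then two copies $\sigma,\sigma'$ can be coupled so that $\sigma(u)\succeq\sigma'(v)$.*

*Proof.* Append to each word its unused letters in increasing order. After $s$ appended letters, a count $y$ of letters at most $i$ becomes $\min(y+s,|I\cap[i]|)$. The order is thus preserved, and we may assume that both words use all of $I$.

We first show that $v$ can be turned into $u$ by exchanges that each move the smaller of two letters earlier. This is the classical criterion for Bruhat order (Björner and Brenti, 2005, Chapter 2).

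Let $k$ be the first position where the words differ, so that $u_k<v_k$. Let $k'>k$ be the first position with $u_k\le v_{k'}<v_k$. Exchanging positions $k$ and $k'$ in $v$ raises the count at $(p,i)$ by one exactly when $k\le p<k'$ and $v_{k'}\le i<v_k$.

For such a pair $(p,i)$, consider positions $k,\dots,p$. There $v$ has no letter in $[u_k,v_k)$, so its letters at most $i$ are its letters below $u_k$. The word $u$ has at least as many letters below $u_k$ there, and it also has $u_k\le i$. The modified word therefore remains below $u$. Repeating the step ends at $u$.

Couplings can be composed, so it suffices to treat one exchange of letters $i<j$, with $i$ first in $u$. Condition on $\sigma$ outside $\{i,j\}$, and call the two remaining images $i'<j'$. By (3), $\sigma(i)=i'$ has conditional probability $p\ge1/2$.

Both $\sigma(u)$ and $\sigma(v)$ take values in the same two words $w^+\succeq w^-$, where $i'$ precedes $j'$ in $w^+$. They equal $w^+$ with probabilities $p$ and $1-p$, respectively. This gives the coupling. ∎

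**Lemma 10.** *Consider two queues with the same service slots. The first serves a waiting customer of smallest rank whenever it can. The second uses any rule. Fix $i$, and suppose that at all times the first has received at least as many customers of rank at most $i$ as the second. Then at all times it has served at least as many of them.*

*Proof.* The inequality could first fail only at a slot where the service counts are equal and the second queue serves such a customer. At that slot, the first queue has received more such customers than it has served. It therefore serves one too. ∎

### B.2 Greedy Completion

Fix the random seed of the competitor. We may reveal to it the rank $R_n(a)$ at each pull. Let $\mathcal H$ be one of its partial histories with positive probability, together with the bookings.

The *completion* of $\mathcal H$ goes through the schedule in order. A booked slot executes its booked pull, and a free slot acts greedily. This is well defined. Indeed, by the booking rule, no free slot of level $n$ lies between an arm's booked $(n-1)$-th and $n$-th pulls, or before its booked first pull when $n=1$. A free slot thus never takes an arm whose next pull is booked.

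Let $V(\mathcal H)$ be the conditional probability, given $\mathcal H$, that the completion hits. Let $\mathcal H^+$ be the history after the competitor's next pull. We claim that
$$\mathbb E[V(\mathcal H^+)\mid\mathcal H]\le V(\mathcal H).\tag{4}$$

The next arm and its slot are determined by $\mathcal H$. Let $\mathcal C$ be the completion of $\mathcal H$, and let $\mathcal C'$ be the completion with this additional booking. The left side of (4) is $\mathbb P(\mathcal C'\text{ hits}\mid\mathcal H)$. In the rest of the proof, "free" means free for $\mathcal H$.

*Conditional law.* The history $\mathcal H$ is an intersection of constraints of the form $\sigma_n(i)=i'$. Given $\mathcal H$, the permutations therefore remain independent. The restriction of each $\sigma_n$ to its unrevealed arguments has the form required by Lemma 9.

*Queues.* In both completions, the free slots of level $n$ serve a queue. Its customers are the arms that reach level $n-1$ and whose $n$-th pull is not in $\mathcal H$. Their priorities are their ranks $R_{n-1}$.

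Customers arrive in two ways. Arms with exactly $n-1$ pulls in $\mathcal H$ arrive at the same times and with the same ranks in both completions. All other customers arrive from the free slots of level $n-1$.

In $\mathcal C$, every queue serves by priority. In $\mathcal C'$, one slot is instead forced to serve a specified waiting customer. Neither completion skips a slot while a customer waits. By induction on $n$, they skip the same slots.

*Coupling.* Let $u_n$ and $u'_n$ be the words of ranks $R_{n-1}$ served at the free slots of level $n$ in $\mathcal C$ and $\mathcal C'$. They depend only on the permutations before level $n$, and their letters are unrevealed arguments of $\sigma_n$.

We build copies $(\sigma_n)$ for $\mathcal C$ and $(\sigma'_n)$ for $\mathcal C'$, level by level, so that
$$\sigma_n(u_n)\succeq\sigma'_n(u'_n).\tag{5}$$
At level 1, the two queues have identical arrivals. At a level $n>1$, relation (5) for $n-1$ gives the arrival condition of Lemma 10 for every $i$. In both cases, $u_n\succeq u'_n$. Applying Lemma 9 conditionally on the earlier levels gives (5). Each copy has the correct joint law given $\mathcal H$.

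If $\mathcal C'$ hits at a pull of $\mathcal H$, so does $\mathcal C$. If it hits at a free slot, then $\mathcal C$ hits by (5). This proves (4).

*Conclusion.* The competitor makes a bounded number of pulls, and the completion of its final history contains all of them. Iterating (4) gives
$$\mathbb P(\text{the competitor hits})\le\mathbb E[V(\mathcal H_{\rm final})]\le V(\emptyset).$$
The completion of the empty history is the greedy run. ∎

## Appendix C. Analysis of Promote

### C.1 Proof of Lemma 4

Generate $L$ rewards and marks for every arm. Let $S_{a,n}$ be the partial sums, with $S_{a,0}=0$, and let $\eta_1\ge\dots\ge\eta_K$ be the natural parameters. The joint density of the sums, the marks and $\pi$ is proportional to
$$\prod_a\Big[e^{\eta_{\pi(a)}S_{a,L}}\prod_{n=1}^Lh(S_{a,n}-S_{a,n-1})\Big].$$
The terms involving $\psi$ are omitted because their product does not depend on $\pi$.

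Condition on the sorted list of pairs (sum, mark) at every level. Write $s_{n,1}\ge\dots\ge s_{n,K}$ for the sorted sums. Let $R_n$ be the ranking at level $n$, with $R_0$ the identity and $R_{L+1}:=\pi$. Put $\sigma_n:=R_n\circ R_{n-1}^{-1}$.

The reference measure is invariant under a separate permutation of the arms at each level. The conditional law of $(\sigma_1,\dots,\sigma_{L+1})$ is therefore proportional to the density above. This is a product of laws of the form (2), with
$$f_n(i,i')=h(s_{n,i'}-s_{n-1,i})\quad(n\le L),\qquad f_{L+1}(i,i')=e^{\eta_{i'}s_{L,i}}.$$

The kernel $f_1$ does not depend on $i$, so $\sigma_1$ is uniform. For $n\le L$, the two arguments of $h$ on the left of (3) lie between the two on the right and have the same sum. Log-concavity then gives (3). For $n=L+1$, condition (3) reads $(\eta_{i'}-\eta_{j'})(s_{L,i}-s_{L,j})\ge0$. The scores at level $L+1$ may be chosen arbitrarily. ∎

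### C.2 Proof of Lemma 6

Fix a run, and let $L:=\lfloor T_r\rfloor$. Replace sweep $r+1$ by a spare sweep with $K$ slots at each level up to $L$, so that every pull can be booked. We show that the spare sweep is unused.

Let $\kappa_n$ be the number of arms pulled at least $n$ times before the final extension, and let $B_n:=\kappa_1+\dots+\kappa_n$. Then $n\kappa_n\le B_n\le T$. Including the extension, at most $\kappa_n+1$ pulls have level $n$.

Let $F_n(s)$ be the number of pulls of level $n$ booked in sweeps later than $s$. We prove by induction on $n\le L$ that, for $s\le r$ with $T_s\ge n$,
$$F_n(s)\ge1\quad\Longrightarrow\quad T_s+n\big(F_n(s)-1\big)\le B_n.\tag{6}$$

Assume $F_n(s)\ge1$. Let $s'\le s$ be the last sweep in which a slot of level $n$ is never booked, and set $s'=0$ if there is none. Put $y:=F_n(s')$. All slots of level $n$ in sweeps $s'+1,\dots,s$ are booked. Since either $s'=0$ or $T_{s'}\ge n$, definition (1) gives
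$$y=F_n(s)+\sum_{s'<q\le s}w_{q,n}\ \ge\ F_n(s)+\frac{T_s-T_{s'}}n.$$
It therefore suffices to show that $T_{s'}+n(y-1)\le B_n$.

If $s'=0$, this follows from $y-1\le\kappa_n$.

Suppose that $s'\ge1$. None of these $y$ pulls took the vacant slot in sweep $s'$. Hence $n\ge2$, and the previous pull of each of these arms was booked after sweep $s'$. Thus $F_{n-1}(s')\ge y\ge1$. The induction hypothesis gives $T_{s'}+(n-1)(y-1)\le B_{n-1}$. Adding $y-1\le\kappa_n$ proves (6).

Finally, take $s=r$. If $F_n(r)\ge1$, then $T_r\le B_n\le T$, a contradiction. ∎

### C.3 Proofs of the Guarantees

*Number of pulls.* Through sweep $r$, level $n$ has at most $T_r/n+\#\{s\le r:T_s\ge n\}$ slots, and at most $K$ of them are used. Including the tests, the number of pulls is at most
$$\sum_{n\le T_r}\min\Big(K,\frac{T_r}n\Big)+2\sum_{s\le r}T_s\ \le\ T_r\big(1+\log\min(K,T_r)\big)+2\sum_{s\le r}T_s.\tag{7}$$
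For the geometric grid, this is at most $T_r(3+\log K+2/\varepsilon)$.

The first sweep with $T_r>T$ has $T_r\le(1+\varepsilon)T$. It ends within
$$(1+\varepsilon)(3+\log K+2/\varepsilon)\,T=C_KT$$
pulls.

*Theorem 1 and the upper bound in Theorem 7.* Let $r$ be the last sweep completed at time $t\ge C_KT$. Then $T_r>T$, and $L:=\lfloor T_r\rfloor\ge T$.

Consider an ordered model, and assume without loss of generality that its depth $D$ exceeds $L$. Append to the first $r$ sweeps one slot for each of the levels $L+1,\dots,D$. In the greedy run, these slots carry the candidate of Promote, and no other arm, to level $D$.

Extend any competitor with budget $T$ by pulling its returned arm up to level $D$. By Lemma 6, it fits this schedule. Apply Theorem 5 with $m_D=m$ and $m_n=0$ for $n\ne D$. The candidate is then at least as likely as the competitor's arm to have final rank at most $m$.

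For a bandit instance, apply this to each component of the mixture in Lemma 4, with $m=\#\{i:\mu_i\ge x\}$. Test pulls affect neither the slots nor the candidate. ∎

*Infinitely many arms.* Lemma 6 and bound (7) hold for any increasing grid. For $T_r=\exp((r-1)^{2/3})$, concavity of the exponent gives $T_r/T_{r-1}=1+O(r^{-1/3})$ and $\sum_{s\le r}T_s=O(r^{1/3}T_r)$. The first sweep with $T_r>T$ thus ends within $T(\log T+O(\sqrt{\log T}))$ pulls.

We may assume that both algorithms open new arms in label order. Up to a given sweep they then use a bounded set of arms. Conditioning on the multiset of these means reduces the claim to the finite case.

*Corollary 2.* The test uses at least $T$ fresh rewards. By Chernoff's inequality, for a candidate of mean $y$ it falls on the wrong side of $\theta$ with probability at most $e^{-Td(\theta,y)}$. This bound decreases as $y$ moves away from $\theta$, which proves the first claim.

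When a good arm exists, an error requires either $\mu(\tilde a_t)<x$ or the rejection of a candidate with mean at least $x$. Theorem 1 gives the second claim. ∎

*Theorem 8.* Take the first $r$ with $T_r>T$, and use Lemma 4 with $L=\lfloor T_r\rfloor$. Set $m_n:=\#\{i:s_{n,i}\ge b_n\}$ for $n\le L$, so that hitting means crossing the boundary. The first $T$ pulls of $\mathfrak A$ fit the first $r$ sweeps by Lemma 6. Theorem 5 and the pull count give the inequality. It says that $\lceil\tau_b^{\rm Promote}/C_K\rceil$ is stochastically at most $\tau_b^{\mathfrak A}$, which gives the bound on expectations. ∎

## Appendix D. Lower Bounds

### D.1 Known Budget: Proof of Theorem 3

We use a consequence of Lemma 1 of Kaufmann et al. (2016). For labeled mean vectors $\lambda,\lambda'$, an algorithm with bounded budget and pull counts $N_a$, and an event $E$ determined by its run,
$$\sum_a\mathbb E_\lambda[N_a]\,d(\lambda_a,\lambda'_a)\ \ge\ \mathbb P_\lambda(E)\log\frac1{\mathbb P_{\lambda'}(E)}-\log2.\tag{8}$$

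This also proves the remark after Corollary 2. Take $\lambda'=\mu$, obtain $\lambda$ by moving the best mean just across $\theta$, and let $E$ be the event that the answer is correct for $\lambda$. Consistency means that $\mathbb P_\lambda(E)\to1$, and $E$ is an error under $\mu$.

For the theorem, take $\theta=0$ and let $\mathfrak B_T$ shuffle the arms first. Fix $\beta\in(0,1)$ and $M\ge4\sqrt{K/\beta}$. Let $\lambda_a:=-M^{2a}$. For $2\le j\le K$, obtain $\lambda^{(j)}$ by replacing $\lambda_j$ with $x_j:=M^{2j+1}$.

*An oracle for $\lambda^{(j)}$.* Let $s:=\lceil\sqrt j\,\rceil$ and $n:=\lfloor(1-\beta)T/(j+2s)\rfloor$. Use three stages, each with fresh rewards.

1. Pull every arm $\lfloor\beta T/K\rfloor$ times and keep the best $j$. The arms of $[j]$ exceed the others by at least $Mx_j/2$. The probability of keeping a different set therefore has exponent at least $\beta M^2x_j^2/(16K)\ge x_j^2$.
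2. Pull the survivors $n$ times each and keep the best $s$. If the good arm is lost, its empirical mean is at most the average of those of some $s$ other arms. This has probability at most $2^K\exp\big(-nx_j^2/(2+2/s)\big)$.
3. Pull the survivors $2n$ times each and return the best. The good arm loses with probability at most $K\exp(-nx_j^2/2)$.

Since $(1+1/s)(j+2s)\le(\sqrt j+2)^2$, the oracle's error exponent is at least $(1-\beta)a_jx_j^2/2$, where $a_j:=(\sqrt j+2)^{-2}$.

*Change of measure.* Let $q_j$ be the probability that $\mathfrak B_T$ returns $j$ under $\lambda$. Apply (8) to $\lambda$, $\lambda^{(j)}$ and the event that $j$ is not returned. The means of arm $j$ differ by $x_j(1+1/M)$, so
$$\frac{\mathbb E_\lambda[N_j]}T\ge\frac{(1-\beta)(1-q_j)\,a_j}{(1+1/M)^2}-o(1).$$
Sum over $j$ and use $\sum_jq_j\le1$. Letting $T\to\infty$, then $M\to\infty$, and then $\beta\to0$ gives
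$$c\ge\sum_{j=3}^Ka_j\ge\Big[2\log(\sqrt y+2)+\frac4{\sqrt y+2}\Big]_{y=3}^{y=K+1}\ge\log K-4.\qquad∎$$

### D.2 Unknown Budget: Proof of the Lower Bound in Theorem 7

We use models with integer scores in which each $\sigma_n$ is uniform on one of the following sets:

- the identity alone;
- all permutations;
- $\mathrm{Top}(j)$, the permutations that preserve $[j]$;
- $\mathrm{Drop}(g)$, the permutations with $\sigma(i)\le i+g$ for all $i$.

Each corresponds to a zero-one kernel satisfying (3).

Consider an algorithm with factor $c$, and write $t(T):=\lceil cT\rceil$. Whenever an oracle with budget $T$ surely returns final rank at most $m$, the algorithm must do so almost surely at time $t(T)$. There are countably many such models, outcomes and pairs $(m,T)$. We can therefore fix a seed for which this holds in all cases.

*Tables.* A table lists the score of every arm at every level. We will choose disjoint sets $W_1,W_2,\dots$ with $|W_p|=3^{p-1}$, and distinct levels $\ell_p\ge2$. In table $\mathcal T_q$, arm $a$ has score $pK-a$ at level $n$ if $a\in W_p$ and $n\ge\ell_p$ for some $p\le q$. Otherwise it has score $-a$.

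**Claim A.** *Suppose that $W_q\subseteq[j]$, $j+3^q\le K$ and $T\ge K+j\ell_q$. Then on $\mathcal T_q$ the candidate at time $t(T)$ belongs to $W_q$.*

Let $g:=\sum_{p<q}|W_p|$, so that $2g+1=|W_q|$. The table is an outcome of the model with $\mathrm{Drop}(|W_p|)$ at level $\ell_p$ for $p<q$, with $\mathrm{Top}(j+g)$ at level $\ell_q$, and with the identity at all other levels above 1.

An oracle pulls every arm once, takes the best $j$ to level $\ell_q$, and returns the best of them. At that level these $j$ arms have ranks at most $j+g$, so the returned arm has rank at most $g+1$. Its final rank is at most $2g+1$. In $\mathcal T_q$, the arms with such final ranks are exactly those of $W_q$. This proves the claim.

**Claim B.** *Suppose that $2\le i\le K$ and $n:=\lfloor T/i\rfloor\ge\max(1,\ell_1,\dots,\ell_q)$. Then on $\mathcal T_q$, at time $t(T)$, at least $i$ arms have $n$ or more pulls, and the candidate is one of them.*

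Modify the table from level $n$ on, for the arms with fewer than $n$ pulls. If the candidate is among them, give it a constant score below all others. Give the rest distinct constant scores above all others. The run is unchanged.

The new table is an outcome of a model of depth $n$ with uniform permutations. By pulling any $i$ arms $n$ times, an oracle ensures final rank at most $K-i+1$. If the claim failed, the candidate would have a larger final rank. This proves the claim.

*Construction.* Suppose that $c\le\log K+\frac14\sqrt{\log K}$, with $K$ large. Set
$$J:=\lfloor\sqrt K\rfloor,\qquad Q:=\lceil\sqrt{\log K}\,\rceil,\qquad G:=3^{Q+1},\qquad T^{(0)}:=K^3.$$
Asymptotic notation below refers to $K\to\infty$ and is uniform in $q$. Note that $G/J=K^{-1/2+o(1)}$.

For $q=0,\dots,Q$, run the algorithm on $\mathcal T_q$ until time $t(T^{(q)})$, and sort its pull counts as $n_1\ge\dots\ge n_K$. Choose $i\in[J,K/2]$ minimizing $i\,n_i$, and call the minimum $U_q$. Put $j:=i+G$.

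Choose $W_{q+1}\subseteq[j]$ of size $3^q$, avoiding the earlier sets, the current candidate, and the at most $i-1$ arms with more than $n_i$ pulls. The value of $G$ leaves enough arms. Choose a new level $\ell_{q+1}\in[n_i+2,\,n_i+Q+2]$, and set $T^{(q+1)}:=K+j\ell_{q+1}$.

The runs on $\mathcal T_q$ and $\mathcal T_{q+1}$ agree until time $t(T^{(q)})$. The candidate at that time is outside $W_{q+1}$, so Claim A forces the first inequality in
$$T^{(q)}<T^{(q+1)}\le(1+G/J)\,U_q+K(Q+3).\tag{9}$$
The second inequality follows from the definitions.

*Counting pulls.* We have $\ell_p\le T^{(q)}/J$ for all $p\le q$. Claim B therefore gives $n_i\ge\lfloor T^{(q)}/i\rfloor$ for $2\le i\le J$. It also shows that the candidate has at least $\lfloor T^{(q)}/2\rfloor$ pulls.

Sum the counts over the three ranges $i\le Q$, $Q<i<J$ and $J\le i\le K/2$. This gives
$$c\ \ge\ \frac{n_1+\dots+n_Q}{T^{(q)}}+\frac12\log K+\frac{U_q}{T^{(q)}}\Big(\frac12\log K-1\Big)-O(\log\log K).\tag{10}$$

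Drop the first term and use the assumed bound on $c$. Then
$$\frac{U_q}{T^{(q)}}\le1+\frac{1/2+o(1)}{\sqrt{\log K}}.$$
By (9), it follows that $T^{(Q)}\le e^{1/2+o(1)}\,T^{(0)}$.

Now use (10) with $q=Q$. By Claim A, the candidates at times $t(T^{(1)}),\dots,t(T^{(Q)})$ lie in the disjoint sets $W_1,\dots,W_Q$. Each has at least $\lfloor T^{(0)}/2\rfloor$ pulls. Moreover, (9) gives $U_Q/T^{(Q)}\ge1-K^{-1/3}$. Hence
$$c\ge\log K+\big(\tfrac12e^{-1/2}-o(1)\big)\sqrt{\log K}.$$
Since $\frac12e^{-1/2}>0.3$, this contradicts the assumption on $c$. ∎
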